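\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\ed#1{{\mathbf 1}_{\{#1\}}}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\SS{{\mathcal S}}
\def\EE{{\mathcal E}}
\def\eps{\varepsilon}

\title{Extrema of the longest common subsequence\\ over codings of the alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two independent uniform words of length $m$ over $n$ letters and permute the
alphabet in one of them so as to make their longest common subsequence as long, or as
short, as possible. For $m,n\to\infty$ we find the first-order asymptotics of the
expected maximum in every zone, except at the boundary scales
$m\asymp n^{3/2-1/(2k)}$, $k=2,3,\dots$ The maximum departs from the typical value
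$2m/\sqrt n$ at $m\asymp n^{3/2}\log n$. For $m\gg n$ we show that the minimum departs
from it at the much smaller scale $m\asymp n\sqrt{\log n}$, and we give two-sided
bounds below that scale.
\end{abstract}

\section{Introduction and main results}

\subsection{Comparing words up to a coding}

Let $u$ and $v$ be independent uniformly distributed words of length $m$ over the
alphabet $[1..n]$. A \emph{coding} is a permutation $\sigma\in\SS_n$, applied to a word
letter by letter. Write $L(w,w')$ for the length of a longest common subsequence of two
words. We are interested in
\[
   L^+:=\max_{\sigma\in\SS_n}L(\sigma(u),v)
   \qquad\textrm{and}\qquad
   L^-:=\min_{\sigma\in\SS_n}L(\sigma(u),v).
\]

If $L$ is replaced by the number of positions where the two words agree, one gets the
multinomial assignment process of Lifshits and Mordant \cite{LM}. They described its
expected extrema in several zones of $m$. In particular, both extrema separate from the
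mean at the same scale $m\asymp n^2\log n$. That process is a sum
$\sum_i X_{i\sigma(i)}$, and its maximum is reached, to first order, by the greedy
method of Mordant and Segers \cite{MS}. Our process has no such additive form.

For a single coding, Kiwi, Loebl and Matou\v sek \cite{KLM} proved that
\[
   \E L(u,v)=\frac{2m}{\sqrt n}\,(1+o(1))
   \qquad\textrm{as } n\to\infty,\ \ m/\sqrt n\to\infty,
\]
which settled a conjecture of Sankoff and Mainville. In string algorithms, $L^+$ is
known as the length of the longest common parameterized subsequence. Keller, Kopelowitz
and Lewenstein \cite{KKL} showed that computing it is NP-hard. Related random problems
are the repetition-free common subsequence of Fernandes and Kiwi \cite{FK} and the
longest common pattern of permutations studied by Earnest, Godbole and Rudoy \cite{EGR}.
Specially designed permutations with short common subsequences appear in Bukh and Zhou
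\cite{BZ}. We know of no earlier result on $L^+$ or $L^-$ for random words.

\subsection{A motivating example}

The example behind \cite{LM} is a receiver who must tell whether $v$ is unrelated to
$u$ or is a noisy copy of $u$ written in an unknown coding. Comparing the words
position by position makes sense only if the channel keeps them aligned. Suppose that
it also deletes and inserts letters. The least number of deletions and insertions
turning some coded version of $u$ into $v$ is $2(m-L^+)$. Thus the receiver needs to
know how large $L^+$ is by pure chance. The minimum $L^-$ answers the opposite question:
how much of the accidental resemblance of two messages can be removed by recoding one
of them?

\subsection{Results}

Throughout, $n\to\infty$ and $m$ depends on $n$. We start with the longest words and
then let $m$ decrease.

\subsubsection*{Long words}

For long words the choice of a coding has no first-order effect. The meaning of
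``long'' is, however, different for the two extrema.

\begin{thm}\label{t:long}
If $m\gg n^{3/2}\log n$, then $\E L^+=\frac{2m}{\sqrt n}\,(1+o(1))$.

If $m\gg n\sqrt{\log n}$, then $\E L^-=\frac{2m}{\sqrt n}\,(1+o(1))$.
\end{thm}

Theorems \ref{t:critical} and \ref{t:min} show that both scales are sharp.

\subsubsection*{Critical zone for the maximum}

Let
\[
   I(H):=2H\,\mathrm{arcosh}(H/2)-2\sqrt{H^2-4},\qquad H\ge 2.
\]
This is the upper tail rate function of the longest increasing subsequence, found by
Sepp\"al\"ainen \cite{Sep}. It increases from $0$ to $\infty$.

\begin{thm}\label{t:critical}
If $\frac{m}{n^{3/2}\log n}\to c\in(0,\infty)$, then
\[
   \E L^+=c\,H_*\,n\log n\,(1+o(1)),
\]
where $H_*>2$ is defined by $I(H_*)=1/c$.
\end{thm}

In other words, the $n!$ variables $L(\sigma(u),v)$ have the same maximum, to first
order, as if they were independent.

\subsubsection*{Quasi-Poissonian zone}

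\begin{thm}\label{t:poisson}
If $n^{3/2-\delta}\ll m\ll n^{3/2}\log n$ for every $\delta>0$, then
\[
   \E L^+=\frac{n\log n}{2\log\big(\frac{n^{3/2}\log n}{m}\big)}\,(1+o(1)).
\]
\end{thm}

\subsubsection*{Short words}

\begin{thm}\label{t:short}
Let $k\ge1$ be a fixed integer. If
\[
   n^{\frac32-\frac1{2k}}\ll m\ll n^{\frac32-\frac1{2k+2}},
\]
then $\E L^+=k\,n\,(1+o(1))$. If $1\ll m=O(n)$, then
\[
   \E L^+=n\,(1-e^{-m/n})\,(1+o(1)).
\]
\end{thm}

These are the steps found in \cite{LM} for the multinomial assignment process, with
$m^2/n$ playing the role of the number of trials. For $m\asymp n^{3/2-1/(2k)}$,
$k\ge2$, monotonicity in $m$ places $\E L^+/n$ between $k-1-o(1)$ and $k+o(1)$. We do
not determine the limit there.

\subsubsection*{The collapse of the minimum}

\begin{thm}\label{t:min}
Let $n\ll m=O(n\sqrt{\log n})$ and $\gamma:=\frac{n^2\log n}{m^2}$. Then
\[
   \frac1{22}\,\frac{m}{\sqrt n}\,e^{-\frac\gamma2(1+o(1))}
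   \le \E L^-\le
   \frac{2m}{\sqrt n}\,e^{-\frac\gamma2(1+o(1))}.
\]
\end{thm}

Hence, for $m\gg n$, the relation $\E L^-\sim 2m/\sqrt n$ holds if and only if
$m\gg n\sqrt{\log n}$. For $n\ll m\ll n\sqrt{\log n}$ we obtain
\[
   \log\frac{\E L(u,v)}{\E L^-}=\frac{n^2\log n}{2m^2}\,(1+o(1)).
\]
For $m\asymp n\sqrt{\log n}$, the ratio $\E L^-/\,\E L(u,v)$ stays away from both $0$
and $1$. Its exact asymptotics remains open.

\begin{rem}{\rm
The scale $n\sqrt{\log n}$ cannot be reached by a plain union bound over codings. With
probability about $4^{-m}$ the two words use complementary halves of the alphabet, and
this is much larger than $1/n!$ when $m\ll n\log n$. Lemma~\ref{l:grid} below avoids
the problem by conditioning on one word.
}\end{rem}

\section{Proofs}

We first collect three tools. A \emph{chain} is a set of points of the plane that is
strictly increasing in both coordinates.

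\medskip
{\bf Poisson points.} Let $\Lambda(a,b)$ be the size of the longest chain of a unit
intensity Poisson process in $[0,a]\times[0,b]$. Then $\Lambda(K,K)/K\to2$ in
probability \cite{LS,VK}, and by \cite{Sep} (see also \cite[Theorem 2]{DZ})
\begin{equation}\label{sep}
   \lim_{K\to\infty}K^{-1}\log\P(\Lambda(K,K)\ge HK)=-I(H),\qquad H>2.
\end{equation}
Concatenating chains along the diagonal shows that
$\P(\Lambda(K,K)\ge HK)\le e^{-KI(H)}$ for every $K>0$. The functions $I(H)$ and
$4\sinh(\theta/2)$ are Legendre conjugate, and the law of $\Lambda(a,b)$ depends only
on $ab$. Since $2\sqrt{ab}\le a+b$, it follows that
\begin{equation}\label{chernoff}
   \P(\Lambda(a,b)\ge\ell)\le\exp\big(-\theta\ell+2(a+b)\sinh(\theta/2)\big),
   \qquad \theta,\ell>0.
\end{equation}

{\bf Concentration.} Changing one letter of $u$ or $v$ changes $L^+$ by at most one,
and the event $L^+\ge\ell$ is certified by $2\ell$ letters. Talagrand's inequality
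\cite[Theorem 2.29]{JLR} gives
$\P(L^+\le\ell-t)\,\P(L^+\ge\ell)\le e^{-t^2/(8\ell)}$. Therefore, for integers
$\ell\to\infty$,
\begin{equation}\label{tal}
   \P(L^+\ge\ell)\ge e^{-o(\ell)}\quad\Longrightarrow\quad \E L^+\ge\ell\,(1+o(1)).
\end{equation}

{\bf Words of length of order $\sqrt n$.}

\begin{lem}\label{l:local}
Fix $\eps>0$ and positive integers $a,b$. Let $w,w'$ be independent uniform words
consisting of $a$ and $b$ segments of length $s\sim\eps\sqrt n$. Let
$F_1,F_2,F_3\subset[1..n]^2$ be disjoint graphs of injective partial maps, with
$|F_r|/n\to\alpha_r$. Let $N_{rij}$ count the pairs of positions $(p,p')$, with $p$ in
segment $i$ of $w$ and $p'$ in segment $j$ of $w'$, such that $(w_p,w'_{p'})\in F_r$.
Then the $N_{rij}$ converge jointly in law to independent Poisson variables with means
$\alpha_r\eps^2$. Moreover, $L(w,w')$ converges in law to $\Lambda(a\eps,b\eps)$.
\end{lem}

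\begin{proof}
A mixed factorial moment is a sum over tuples of pairs of positions. These pairs are
distinct because the $F_r$ are disjoint. View a tuple as a bipartite graph with $h$
vertices and $c$ components. Its probability is $O(n^{c-h})$, since a letter leaves at
most three choices for each neighbor. There are $O(n^{h/2})$ such tuples. Hence only the
graphs with $h=2c$, which consist of disjoint edges, contribute to the limit. They give
the factorial moments of independent Poisson variables.

Now take the diagonal for $F_1$. The same count shows that, with probability tending to
one, no two matching pairs share a position. On this event, given their number, the
pairs form a uniform permutation pattern by exchangeability of the positions. This
proves the last claim.
\end{proof}

Whenever a block length $s$ has been chosen, $u^t$ and $v^t$,
$1\le t\le B:=\lfloor m/s\rfloor$, denote the consecutive blocks of that length in $u$
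and $v$.

\begin{proof}[Proof of Theorem \ref{t:long}]
Since $L^-\le L(u,v)\le L^+$, by \cite{KLM} it suffices to bound $L^+$ from above and
$L^-$ from below.

\medskip
{\bf Upper bound for the maximum.} We claim that, for fixed $H>2$ and $m\gg\sqrt n$,
\begin{equation}\label{tail}
   \P\Big(L(u,v)\ge \frac{Hm}{\sqrt n}\Big)
   \le\exp\Big(-(I(H)+o(1))\frac m{\sqrt n}\Big).
\end{equation}
We follow the block partition scheme of \cite{KLM}, keeping track of the rate. Fix
$\theta>0$ and a positive integer $\ell$. Cut both words, lengthened if necessary, into
$M\sim m/\sqrt n$ segments of length $\lceil\sqrt n\rceil$. Let
$q:=\lfloor Hm/(\ell\sqrt n)\rfloor$.

A common subsequence of length $q\ell$ splits into $q$ consecutive pieces of length
$\ell$. Let piece $r$ end in segment $i_r$ of $u$ and in segment $j_r$ of $v$, and put
$i_0=j_0=1$. There are at most $\binom{M+q}{q}^2$ choices of these indices. Piece $r$
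lies in subwords made of $a_r=i_r-i_{r-1}+1$ and $b_r=j_r-j_{r-1}+1$ segments, and
$\sum_r(a_r+b_r)\le2(M+q)$.

For large $n$ and all $a,b$, subwords made of $a$ and $b$ segments have a common
subsequence of length $\ell$ with probability at most
\[
   2\exp\big(-\theta\ell+2(a+b)\sinh(\theta/2)\big).
\]
Indeed, this bound exceeds one for all but finitely many $(a,b)$, and the remaining
pairs are covered by Lemma \ref{l:local} and \eqref{chernoff}. The pieces use disjoint
sets of positions. By the van den Berg--Kesten--Reimer inequality \cite{Rei}, the
probability of such a disjoint occurrence is at most the product of the probabilities.
So the logarithm of the left side of \eqref{tail} is at most
\[
   -\theta q\ell+4(M+q)\sinh(\theta/2)+q\log2+2\log\binom{M+q}{q}.
\]
Divide by $M$, let $n\to\infty$ and then $\ell\to\infty$, and optimize in $\theta$.
This proves \eqref{tail}.

Each $\sigma(u)$ is uniform and $L^+\le m$. Hence
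\begin{equation}\label{upper}
   \E L^+\le\frac{Hm}{\sqrt n}+m\exp\Big(n\log n-(I(H)+o(1))\frac m{\sqrt n}\Big).
\end{equation}
If $m\gg n^{3/2}\log n$, the last term tends to zero for every $H>2$.

\medskip
{\bf Lower bound for the minimum.} We compare all $B^2$ pairs of blocks at once, by
means of the following lemma. It is proved after the theorem.

\begin{lem}\label{l:grid}
Let $F$ be a real function of two words of length $s$ such that
$F(\sigma(w),\sigma(w'))=F(w,w')$ for every coding $\sigma$. Assume that
$\E e^{F(w,w')}\le1$ for uniform $w$ and every fixed $w'$. Then
\[
   \E\max_\sigma\sum_{t,t'=1}^B F(\sigma(u^t),v^{t'})\le n\log n.
\]
\end{lem}

Fix $\eps\in(0,1/3)$. Choose $K$ such that $\P(\Lambda(K,K)<\ell)<\eps^2$ for
$\ell:=(2-\eps)K$, and let $s:=\lceil K\sqrt n\rceil$. Put $g(w'):=\P(L(w,w')<\ell)$,
with $w$ uniform. The function
\[
   F(w,w'):=\ed{L(w,w')<\ell}-2g(w')
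\]
satisfies the assumptions of Lemma \ref{l:grid}, because $1+(e-1)g\le e^{2g}$. Let
$Y_\sigma$ be the number of pairs $(t,t')$ with $L(\sigma(u^t),v^{t'})<\ell$. By
Lemma~\ref{l:local}, $\E g(v^1)\le\eps^2$ for large $n$. Our assumption means that
$B^2\gg n\log n$. Therefore,
\[
   \E\max_\sigma Y_\sigma\le n\log n+2\eps^2B^2=(2\eps^2+o(1))B^2.
\]
Each of the diagonals $t'-t=j$, $0\le j<\eps B$, has at least $(1-\eps)B$ pairs. One of
them contains at most $Y_\sigma/(\eps B)$ of the pairs counted by $Y_\sigma$.
Concatenating common subsequences along this diagonal yields
$\E L^-\ge\ell B\,(1-3\eps+o(1))$. Since $\ell B\sim(2-\eps)m/\sqrt n$, it remains to
let $\eps\searrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:grid}]
Let $\Sigma_\sigma$ be the double sum. Let $f(u)$ be the mean of
$\exp\sum_tF(u^t,w')$ over a uniform word $w'$. The blocks of $v$ are independent and
their law is invariant under codings. Hence $\E(e^{\Sigma_\sigma}\mid u)=f(u)^B$ for
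every $\sigma$, and Jensen's inequality gives
\[
   \E\big(\max_\sigma\Sigma_\sigma\,\big|\,u\big)\le\log n!+B\log f(u).
\]
The blocks of $u$ are independent too, so $\E f(u)\le1$. Thus $\E\log f(u)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:critical}]
The upper bound follows from \eqref{upper} with $H>H_*$. For the lower bound we combine
a weak second moment estimate with concentration, as Frieze \cite{Fr} did for
independent sets. The second moment is truncated over all subsets of the alphabet, in
the spirit of covering arguments in multi-user information theory.

\medskip
Step 1. \emph{A finite model of a block.} Fix $H\in(2,H_*)$. By \eqref{sep} there is
$K$ such that $\P(\Lambda(K,K)\ge\ell)>e^{-K/c}$ for $\ell:=\lceil HK\rceil$. Divide
$[0,K]^2$ into $D^2$ equal squares. Let $\xi_\alpha\in\{0,1\}^{D\times D}$ indicate the
squares occupied by a Poisson process of intensity $\alpha$. Let $\EE$ be the set of
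arrays containing a chain of $\ell$ ones. As $D\to\infty$, $\P(\xi_1\in\EE)$ tends to
$\P(\Lambda(K,K)\ge\ell)$. So we may fix $D$ with
\[
   q:=\P(\xi_1\in\EE)>e^{-K/c}.
\]
Take blocks made of $D$ segments of length $\lfloor K\sqrt n/D\rfloor$. Then, for large
$n$,
\begin{equation}\label{budget}
   B\sim\frac cK\,n\log n,\qquad q^{-B}\le n^n.
\end{equation}

Step 2. \emph{An entropy inequality.} For $\alpha\in[0,1]$ and a fixed array $\xi$, let
$g_\alpha(\xi):=\P(\xi\vee\xi_{1-\alpha}\in\EE)$, where $\vee$ is the entrywise
maximum. Note that $\E g_\alpha(\xi_\alpha)=q$. We claim that
\begin{equation}\label{han}
   \E\Big[\frac{g_\alpha(\xi_\alpha)}q\log\frac{g_\alpha(\xi_\alpha)}q\Big]
   \le\alpha\log\frac1q.
\end{equation}
This is a form of Han's inequality \cite{Han}. By continuity we may assume that
$\alpha=j/r$ is rational. Let $\zeta_1,\dots,\zeta_r$ be independent copies of
$\xi_{1/r}$, and let $\mathbb Q$ be their law conditioned on
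$\zeta_1\vee\dots\vee\zeta_r\in\EE$. Let $R_i$ be the relative entropy of
$(\zeta_1,\dots,\zeta_i)$ under $\mathbb Q$ with respect to the unconditioned law. Then
$R_0=0$, $R_r=\log(1/q)$, and $R_j$ is the left side of \eqref{han}. Since $\mathbb Q$
is exchangeable, $R_i-R_{i-1}$ equals a constant minus the conditional entropy of
$\zeta_i$ given $\zeta_1,\dots,\zeta_{i-1}$, and this entropy is non-increasing in $i$.
Thus $(R_i)$ is convex, which proves \eqref{han}.

Fix $\delta>0$ and put $h_\alpha:=\log(g_\alpha+\delta q)$. These functions are
uniformly bounded. From \eqref{han} and $g\log(1+\delta q/g)\le\delta q$ we get
\begin{equation}\label{mean_h}
   q^{-1}\,\E\big[g_\alpha(\xi_\alpha)h_\alpha(\xi_\alpha)\big]
   \le(1-\alpha)\log q+\delta.
\end{equation}

Step 3. \emph{First moment.} For a coding $\sigma$ and a set $S\subset[1..n]$, define
the array $\xi^t(\sigma,S)$ as follows. Its entry $(i,j)$ equals one if, for some
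$a\in S$, segment $i$ of $u^t$ contains $a$ and segment $j$ of $v^t$ contains
$\sigma(a)$. Let $A_\sigma$ be the event that $\xi^t(\sigma,[1..n])\in\EE$ for all
$t\le B$. It implies $L^+\ge\ell B$. Let $T_\sigma$ be the event that, for every $S$
and $\alpha=|S|/n$,
\begin{equation}\label{typical}
   \sum_{t=1}^Bh_\alpha(\xi^t(\sigma,S))\le B\big((1-\alpha)\log q+3\delta\big).
\end{equation}
Let $Z$ be the number of codings for which $A_\sigma\cap T_\sigma$ occurs.

We apply Lemma \ref{l:local} to a single block. The resulting errors are uniform in the
codings and in $S$: there are finitely many arrays, the limits are continuous in
$\alpha$, and one can pass to subsequences along which $\alpha$ converges.

We have $\P(A_\sigma)=(q+o(1))^B$. Given $A_\sigma$, the terms in \eqref{typical} are
independent and bounded, and their mean differs by $o(1)$ from the left side of
\eqref{mean_h}. By Hoeffding's inequality,
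$\P(T_\sigma^c\mid A_\sigma)\le2^ne^{-c'B}$ with a constant $c'>0$. This tends to zero,
because $B\gg n$. Hence
\[
   \E Z=n!\,q^B\,e^{o(B)}.
\]

Step 4. \emph{Second moment.} Given codings $\sigma,\tau$, let
$S:=\{a:\sigma(a)=\tau(a)\}$ and $\alpha:=|S|/n$. Apply Lemma \ref{l:local} to the
graphs of $\sigma$ on $S$, of $\sigma$ outside $S$, and of $\tau$ outside $S$. On
$T_\sigma$ we have
\[
   1\le q^{(1-\alpha)B}e^{3\delta B}\prod_{t=1}^Be^{-h_\alpha(\xi^t(\sigma,S))}.
\]
By independence of the blocks,
\begin{align*}
   \P(A_\sigma\cap T_\sigma\cap A_\tau)
   &\le q^{(1-\alpha)B}e^{3\delta B}
   \Big(\E\frac{g_\alpha(\xi_\alpha)^2}{g_\alpha(\xi_\alpha)+\delta q}+o(1)\Big)^B\\
   &\le q^{(2-\alpha)B}e^{3\delta B+o(B)}.
\end{align*}
For a given $\sigma$, at most $n!/j!$ codings $\tau$ have $|S|=j$. By \eqref{budget},
$q^{-jB/n}\le n^j$. Therefore,
\[
   \frac{\E Z^2}{(\E Z)^2}\le e^{3\delta B+o(B)}\sum_{j=0}^n\frac{n^j}{j!}
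   \le e^{3\delta B+o(B)}.
\]
It follows that $\P(L^+\ge\ell B)\ge\P(Z>0)\ge e^{-3\delta B-o(B)}$. Since $\delta$ is
arbitrary, \eqref{tal} gives
\[
   \E L^+\ge\ell B\,(1+o(1))\ge c\,H\,n\log n\,(1+o(1)).
\]
We conclude by letting $H\nearrow H_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poisson}]
Let $y:=n^{3/2}\log n/m$. Then $y\to\infty$ and $\log y\ll\log n$.

\medskip
{\bf Upper bound.} Fix $\delta>0$ and let
$\ell:=\lceil(1+\delta)\frac{n\log n}{2\log y}\rceil$. Then
\[
   \P(L^+\ge\ell)\le n!\binom m\ell^2n^{-\ell}
   \le n^n\Big(\frac{2e\log y}{y}\Big)^{2\ell}=e^{-(\delta+o(1))\,n\log n}.
\]
Since $L^+\le m$, we get $\E L^+\le\ell+o(1)$.

\medskip
{\bf Lower bound.} We use the following lemma.

\begin{lem}\label{l:packing}
Let $k=k(n)$ be an integer with $1\le k\le\log n$, and let $\lambda:=m^2/(k^2n^3)$. If
$\lambda\le1$ and $\lambda\,n^{1/k}\to\infty$, then $\E L^+\ge kn\,(1+o(1))$.
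\end{lem}

Take $k:=\lfloor\frac{\log n}{2\log y}\rfloor\to\infty$. Then
$\lambda\sim(2\log y/y)^2\to0$ and $n^{1/k}\ge y^2$. The lemma applies and gives the
required bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:packing}]
We use the first $kn$ blocks of length $s:=\lfloor\sqrt{\lambda n}\rfloor$. The
assumptions imply $s/k^2\to\infty$. Give the blocks independent Poisson lengths with
mean $s/2$, by truncating or extending them. The expected number of extended blocks is
$o(kn)$. We shall use at most one letter from each block, so it suffices to treat the
modified words. For them, the events ``$a$ occurs in $u^t$'' and ``$b$ occurs in
$v^t$'' are all independent and have the same probability $p\sim s/(2n)$. In
particular, $np^2\sim\lambda/4$.

Call $(a,b,J)$ a \emph{match} if $J$ is a set of $k$ block indices and, for all
$t\in J$, the letter $a$ occurs in $u^t$ and the letter $b$ occurs in $v^t$. A family of
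$j$ matches with distinct $a$'s, distinct $b$'s and disjoint $J$'s gives a coding and a
common subsequence of length $kj$.

Fix $\eps\in(0,1)$ and let $r:=\lceil\eps n\rceil$. If a maximal family has at most
$n-r$ members, then some two sets of $r$ letters and some set of $kr$ indices contain
no match. There are at most $2^{(k+2)n}$ choices of the three sets. For a fixed choice,
the expected number of matches is
\[
   \mu=r^2\binom{kr}{k}p^{2k}\ge r^2(rp^2)^k
   \ge\eps^2n\,\big(\eps\lambda n^{1/k}/5\big)^k.
\]
By Janson's inequality \cite[Theorem 2.14]{JLR}, the probability of no match is at most
$\exp(-\mu^2/(2\overline\Delta))$. Here $\overline\Delta$ is the sum of the joint
probabilities over ordered pairs of triples, possibly equal, which require a common
occurrence. The pairs with the same $a$ and the same $b$ contribute at most
\[
   \mu\sum_{i=0}^k\binom ki\frac{(krp^2)^i}{i!}\le\mu\,(2e)^k.
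\]
Since $\binom{kr-j}{k-j}\le r^{-j}\binom{kr}k$ and $k\ll rp$, the other pairs
contribute at most
\[
   2\mu r\sum_{j=1}^k\binom kj\binom{kr-j}{k-j}p^{2k-j}
   \le\frac{2\mu^2}{r}\Big(\Big(1+\frac1{rp}\Big)^k-1\Big)\le\frac{4k\mu^2}{r^2p}.
\]
Consequently,
\[
   \frac{\mu^2}{\overline\Delta}
   \ge\frac12\min\Big\{\frac{\mu}{(2e)^k},\ \frac{r^2p}{4k}\Big\}\gg kn.
\]
By the union bound, with probability tending to one there is a family of at least $n-r$
matches. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:short}]
Let $W(u)$ be the number of distinct letters in $u$. We first show that
\begin{equation}\label{repeat}
   \E L^+\le k\,\E W(u)+o(n)\qquad\textrm{if } m\ll n^{\frac32-\frac1{2k+2}}.
\end{equation}
From an optimal common subsequence, delete all letters that it uses at most $k$ times.
This shortens it by at most $kW(u)$. If the rest has length $\ell$, it uses at most
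$\ell/(k+1)$ distinct letters. These letters and their images can be chosen in at most
$2^nn^{\ell/(k+1)}$ ways. Hence, for fixed $\eps>0$, the probability that
$\ell\ge\eps n$ is at most
\[
   \sum_{\ell\ge\eps n}2^nn^{\frac{\ell}{k+1}}\binom m\ell^2n^{-\ell}
   \le2^n\sum_{\ell\ge\eps n}\Big(\frac{e^2m^2}{\eps^2\,n^{3-1/(k+1)}}\Big)^\ell
   \le e^{-n}
\]
for large $n$. This proves \eqref{repeat}. The first claim of the theorem follows from
\eqref{repeat} and Lemma \ref{l:packing}.

Now let $1\ll m=O(n)$. Then $\E W(u)\sim n(1-e^{-m/n})\to\infty$, and the variance of
$W(u)$ is at most its mean by negative correlation. Pairing the letters in the order of
their first appearance gives $L^+\ge\min\{W(u),W(v)\}$, whence the lower bound. For the
upper bound we may assume that $m\ll n$ or $m\asymp n$. In the first case use
$L^+\le m$, and in the second use \eqref{repeat} with $k=1$.
\end{proof}

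\begin{proof}[Proof of Theorem \ref{t:min}]
Put $d:=m/n$. Then $d\to\infty$ and $d=O(\sqrt{\log n})$. The parameter
$\gamma=d^{-2}\log n$ is bounded away from zero and is $o(\log n)$.

\medskip
{\bf Lower bound.} Take $s:=\lceil\sqrt n\rceil$, so that $B^2\sim nd^2$. For words of
length $s$, let $N(w,w')$ be the number of positions of $w$ whose letter occurs in
$w'$. Let $\theta>0$ be such that $z:=(e^\theta/n)^{1/2}\le1/2$. We claim that, for
uniform $w$, fixed $w'$ and every integer $k\ge0$,
\begin{equation}\label{dilworth}
   \E\big[e^{\theta N(w,w')}\,\ed{L(w,w')\le k}\big]\le e^{3ksz}.
\end{equation}
This is clear for $k=0$, so let $k\ge1$. Replace each of the $N$ counted letters by the
position of its first occurrence in $w'$. If $L(w,w')\le k$, the resulting sequence has
no strictly increasing subsequence of length $k+1$. Therefore it splits into $k$
non-increasing subsequences. It is determined by the splitting and by the number of
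times each value appears in each part. So the number of such sequences is at most
\[
   k^N\binom{ks+N-1}{N}\le k^Nz^{-N}(1-z)^{-ks}.
\]
Hence the left side of \eqref{dilworth} does not exceed
\[
   \sum_{N\ge0}\frac{s^N}{N!}\Big(\frac{e^\theta k}{nz}\Big)^N(1-z)^{-ks}
   =e^{ksz}(1-z)^{-ks}\le e^{3ksz}.
\]

Since $sz\ge1$, summing over $k$ gives
$\E e^{\theta N-4szL}\le\sum_{k\ge0}e^{-k}<e$. Thus Lemma~\ref{l:grid} applies to
$F:=\theta N-4szL-1$. The sum of $L(\sigma(u^t),v^{t'})$ along each of the $2B-1$
diagonals is at most $L(\sigma(u),v)$. Evaluating the sum of $F$ at a coding that
attains $L^-$, we obtain
\begin{equation}\label{balance}
   \theta N_*-8szB\,\E L^--B^2\le n\log n,
   \qquad N_*:=\E\min_\sigma\sum_{t,t'}N(\sigma(u^t),v^{t'}).
\end{equation}
The last sum equals $\sum_aU_aV_{\sigma(a)}$, where $U_a$ counts the occurrences of $a$
in $u^1,\dots,u^B$ and $V_b$ counts the blocks of $v$ containing $b$. These are binomial
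variables with means $d(1+o(1))\to\infty$. For each $\eps>0$, the expected number of
them that are smaller than $(1-\eps)d$ is $o(n)$. Hence $N_*\ge nd^2(1+o(1))$.

Now choose
\[
   \theta:=\frac{n\log n+2B^2}{N_*}\le(\gamma+2)(1+o(1)).
\]
Then $z\to0$, and \eqref{balance} yields
\[
   \E L^-\ge\frac B{8sz}\sim\frac m{8\sqrt n}\,e^{-\theta/2}.
\]
Since $8e<22$, the lower bound follows.

\medskip
{\bf Upper bound.} We construct a coding that puts almost all matching pairs of
positions into thin antidiagonal stripes. If the stripes fill a fraction $\rho$ of the
square, the longest chain is multiplied by about $\sqrt\rho$. A letter produces about
$d^2$ pairs and has $n$ possible images, so we can afford $\rho^{d^2}\approx1/n$.

Fix $\delta\in(0,1/4)$ and put $\kappa:=(1+\delta)d^2$. Call an event \emph{negligible}
if its probability is $O(n^{-C})$ for every $C$. Such events may be ignored, since
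$L^-\le m$.

\medskip
Step 1. \emph{Pairing the multiplicities.} Let $\sigma_0$ pair the letters listed by
decreasing multiplicity in $u$ with the letters listed by increasing multiplicity in
$v$. We show that, outside a negligible event, the multiplicities $(i,j)$ of every pair
satisfy
\begin{equation}\label{mult}
   ij=0,\qquad\textrm{or}\qquad ij\le\kappa\ \textrm{ and }\ i,j\le3d.
\end{equation}
For $i>\sqrt\kappa$, let $j(i):=\lfloor d^2/i\rfloor$ if $i\le3d$ and $j(i):=0$
otherwise. It suffices to check, for all such $i$, that the number of letters of
multiplicity at least $i$ in either word does not exceed the number of letters of
multiplicity at most $j(i)$ in the other.

Let $\varphi(H):=H\log H-H+1$, and let $Y$ be the multiplicity of one letter. Uniformly
in $1\le H\le3$,
\[
   \P(Y\ge Hd)\le e^{-d\varphi(H)},\qquad
   \P(Y=\lfloor d/H\rfloor)=e^{-d\varphi(1/H)+o(d)}.
\]
Also $\P(Y=0)=e^{-d+o(d)}$. Now $\varphi(3)>1$, and
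$\varphi(e^t)-\varphi(e^{-t})=2(t\cosh t-\sinh t)>0$ for $t>0$. So the first number has
at most half the expectation of the second, and the latter expectation is $n^{1-o(1)}$.
By the bounded differences inequality, deviations larger than $n^{2/3}$ are negligible.
This proves \eqref{mult}.

From now on we condition on multiplicities satisfying \eqref{mult}. Each word can then
be generated by giving all occurrences of all letters independent uniform
\emph{locations} in $[0,1]$ and reading them from left to right. A pair $(a,\sigma(a))$
with locations $x_1,\dots,x_i$ and $y_1,\dots,y_j$ produces the $ij$ points
$(x_p,y_{p'})$. The longest chain among all these points has size $L(\sigma(u),v)$.

The pairs of $\sigma_0$ with $ij=0$ produce no points and are kept. The others form at
most $9d^2$ classes according to $(i,j)$. Let $g_0:=\lceil n^{1-\delta}\rceil$. In the
\emph{small} classes, which have fewer than $g_0$ pairs, we also keep $\sigma_0$. Every
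other class is split into \emph{groups} of between $g_0$ and $2g_0$ pairs. We shall
rearrange the pairs inside each group.

\medskip
Step 2. \emph{The stripes.} Put
\[
   D:=\lceil n^{\delta/20}\rceil,\quad Q:=\lfloor De^{(1-3\delta)\gamma}\rfloor,\quad
   \rho:=D/Q,\quad G:=D^2Q,\quad \eta:=D^{-1/5}.
\]
Then
\begin{equation}\label{param}
   \rho\sim e^{-(1-3\delta)\gamma},\quad \rho^\kappa\ge n^{-1+2\delta},\quad
   \rho^{3d}=n^{-o(1)},\quad G=n^{3\delta/20+o(1)}.
\end{equation}
Divide $[0,1]$ into $G$ equal \emph{intervals}, and gather them into $D$ \emph{bands}
of $DQ$ consecutive intervals. A product of two intervals is a \emph{cell}, and a
product of two bands is a \emph{box}. Each box is given an integer shift $\omega$. A
\emph{stripe} consists of the cells $(\alpha,\beta)$ of one box such that
\[
   hQ\le\alpha+\beta+\omega<hQ+D
\]
for a given integer $h$. Let $R$ be the union of all stripes.

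Call a tuple of locations \emph{separated} if its members lie in distinct bands. We can
choose the shifts so that, for every separated tuple $x_1,\dots,x_i$ with
$1\le i\le3d$,
\begin{equation}\label{sections}
   \Big|\,\rho^{-i}\,\mathrm{Leb}\{y:\ (x_p,y)\in R\textrm{ for all }p\}-1\Big|
   \le D^{-1/4},
\end{equation}
and so that the same holds with the coordinates exchanged. Indeed, take independent
shifts uniform modulo $Q$. The measure in \eqref{sections} is then an average of $D$
independent variables with values in $[0,1]$ and mean $\rho^i$, one for each band of
$y$. It deviates from $\rho^i$ by more than $D^{-1/3}$ with probability at most
$2\exp(-2D^{1/3})$. Only $O(dG^{3d})=\exp(O(\log^{3/2}n))$ tuples of intervals have to
be considered, and $D^{-1/3}\le\rho^iD^{-1/4}$ by \eqref{param}. We fix such shifts.

\medskip
Step 3. \emph{The coding inside a group.} Consider a group of $g$ pairs with
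multiplicities $(i,j)$. For a letter $a$ on its $u$-side and a letter $b$ on its
$v$-side, write $a\leftrightarrow b$ if both have separated locations and all their
$ij$ points lie in $R$.

Given separated locations of $a$, the events $a\leftrightarrow b$ are independent, and
each has probability $\rho^{ij}(1+o(\eta))$. This follows from \eqref{sections}, since
non-separated tuples of $b$ account for a relative error
$O(j^2D^{-1}\rho^{-i})=o(\eta)$. The same is true with the sides exchanged. By
\eqref{param}, $g\rho^{ij}\ge n^\delta$. Chernoff's bound shows that, outside a
negligible event, all separated letters have between $(1-\eta)g\rho^{ij}$ and
$(1+\eta)g\rho^{ij}$ neighbors. If this fails in a group, we keep $\sigma_0$ there and
omit the group from the counts below.

Put $\Delta:=(1+2\eta)g\rho^{ij}$ and $f_a:=1-\deg(a)/\Delta$, and define $f'_b$ in the
same way. These numbers lie in $[\eta/2,3\eta]$ for separated letters and equal one for
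the others. Moreover, $f:=\sum_af_a=\sum_bf'_b\ge\eta g/2$. The matrix
\begin{equation}\label{birkhoff}
   \frac{\ed{a\leftrightarrow b}}{\Delta}+\frac{f_af'_b}{f}
\end{equation}
is doubly stochastic. By Birkhoff's theorem, there is a random bijection that sends $a$
to $b$ with probability \eqref{birkhoff}. Choosing it independently in each group
defines our coding $\sigma$. The construction uses only the intervals containing the
locations. Points produced in a group by a pair with $a\leftrightarrow\sigma(a)$ are
called \emph{regular}; they lie in $R$. All other points are called \emph{residual}.

\medskip
Step 4. \emph{The number of points in a cell.} Fix a cell. Expose first $x_1,y_1$, then
the other locations of $a$, and then those of $b$. By \eqref{sections}, the probability
that $(x_1,y_1)$ lies in the cell and $a\leftrightarrow b$ is at most
\[
   G^{-2}\rho^{i-1}\rho^{i(j-1)}(1+D^{-1/4})^{i+j}=G^{-2}\rho^{ij-1}(1+o(1)).
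\]
So the first term of \eqref{birkhoff} contributes at most $(1+o(1))g\kappa/(\rho G^2)$
to the expected number of points of the group in this cell.

Next, $f_a\le3\eta+\ed{a\textrm{ is not separated}}$. Given one location of $a$, the
mean of the right side is at most $3\eta+9d^2/D\le4\eta$. The same holds for $b$, and
the two majorants are independent. So the second term contributes at most
\[
   g^2\kappa\,\frac{(4\eta/G)^2}{\eta g/2}=\frac{32\,\eta g\kappa}{G^2}.
\]
Residual points of a group come from the second term only. The small classes together
contribute at most $9d^2g_0\kappa/G^2\le\eta n\kappa/G^2$.

There are $O(n^\delta)$ groups and small classes. They are independent, and each
produces at most $2\kappa g_0$ points. By Hoeffding's inequality, the number of regular
(or residual) points in the cell exceeds its mean by $\eta n\kappa/G^2$ with
probability at most $\exp(-c'\eta^2n^\delta G^{-4})$, with a constant $c'>0$. This is
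negligible by \eqref{param}. Thus we may assume that every cell contains at most
\[
   r_1:=\frac{(1+\delta)n\kappa}{\rho\,G^2}\ \textrm{ regular points}
   \quad\textrm{and}\quad
   r_2:=\frac{34\,\eta n\kappa}{G^2}\ \textrm{ residual points}.
\]

Step 5. \emph{The chains.} Condition on $\sigma$ and on the intervals containing the
locations. The locations are still independent and uniform in their intervals.

Any $\ell$ points of one cell with distinct abscissae and distinct ordinates form a
chain with probability $1/\ell!$. Hence the cell contains a residual chain of size
$\ell=\lceil3\sqrt{r_2}\rceil$ with probability at most $(e^2r_2/\ell^2)^\ell$, which is
negligible. A chain meets at most $2G$ cells. So it contains only
$O(\sqrt{\eta n\kappa})=o(\sqrt{\rho n\kappa})$ residual points.

The regular points of one box come from distinct pairs of letters, by separation, and
are therefore independent. Outside a negligible event, a Poisson process of intensity
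$\nu:=(1+\delta)^2n\kappa/\rho$ has at least $r_1$ points in every cell. Hence the
regular points of a given box can be coupled as a subset of such a process. Apply
\eqref{chernoff} with $\theta$ so small that $2\sinh(\theta/2)<(1+\delta)\theta$. There
are at most $G^4$ rectangles made of cells, and $\sqrt\nu/G\ge n^{1/4}$. Thus, outside a
negligible event, no rectangle of $k_1\times k_2$ cells inside a box contains a regular
chain longer than
\[
   (1+\delta)(k_1+k_2)\sqrt\nu/G.
\]

The points of a chain that lie in one stripe fit into such a rectangle with
$k_1+k_2\le D+1$. A chain meets at most $2D$ boxes. Along it, $\alpha+\beta$ is
non-decreasing and grows by at most $2G$. So it meets at most $2G/Q+4D=2D^2+4D$ stripes.
Its number of regular points is therefore at most
\[
   (2D^2+4D)(1+\delta)(D+1)\sqrt\nu/G=2(1+\delta)^2\sqrt{\rho n\kappa}\,(1+o(1)).
\]
Adding the residual points and using \eqref{param}, we arrive at
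\[
   \E L^-\le(1+\delta)^{5/2}\,\frac{2m}{\sqrt n}\,e^{-(1-3\delta)\gamma/2}\,(1+o(1)).
\]
Since $\delta$ is arbitrary and $\gamma$ is bounded away from zero, the upper bound
follows.
\end{proof}

\end{document}
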